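# Random projections attain the shattering dimension: optimality of compressive ensembles on every domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many random projections are needed to preserve linear predictors on an arbitrary set of inputs. Let $K$ be any bounded subset of $L_1$. This includes every bounded subset of a separable Hilbert space, or of $L_p$ with $1\le p\le2$. We prove that a Cauchy random projection, drawn without knowledge of $K$, preserves each linear predictor of norm one to accuracy $\xi$ once its dimension is a constant multiple of the fat-shattering dimension of $K$ at scale $c\xi$. Up to the constants, no random feature map does better, even one that is nonlinear and designed for $K$. In Hilbert space the projection may be taken to be Gaussian. It follows that a single compressive ensemble is minimax-optimal, up to a factor $\log^2n$, for classification and least-squares regression on every symmetric convex domain. A key ingredient is a structure theorem for subsets of $L_1$ with small shattering dimension.

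## 1 Introduction

Compressive learning replaces each input by a short list of random linear measurements and trains a predictor on the result (Calderbank et al., 2009). The measurements are fixed before anything is known about the data. The basic statistical question is how much this ignorance costs.

Reeve and Kabán (2021) studied this question for ensembles of empirical risk minimisers. They bounded the excess risk through a *compressibility function*, and found two settings in which Johnson–Lindenstrauss maps give nearly minimax rates. One is classification under a margin condition and a moment condition on the Euclidean norm. The other is regression with an exponentially decaying spectrum. They asked how to treat other sketches and other predictor classes. Two gaps remain in the literature.

Firstly, the known conditions concern particular Euclidean geometries. The classical dimension $\xi^{-2}$ for preserving a margin $\xi$ (Arriaga and Vempala, 2006; Balcan et al., 2006) is right for the unit ball, but can be far too large for its subsets. Kabán and Durrant (2017) give structure-aware upper bounds. Sharp results for sketches and random features are available under spectral conditions (Bach, 2017; Slawski, 2018; Wang and Wang, 2026). Without compression, by contrast, sample complexity is described in general by the fat-shattering dimension (Anthony and Bartlett, 1999). For linear predictors, see Mendelson and Schechtman (2004), Sabato et al. (2013) and Ashlagi et al. (2026).

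Secondly, histograms and densities are naturally measured in $L_1$, where the Johnson–Lindenstrauss lemma fails (Brinkman and Charikar, 2005). Cauchy projections do permit norm estimation (Indyk, 2006), and subspace embeddings whose distortion grows with the dimension (Sohler and Woodruff, 2011). Andoni et al. (2023) estimate inner products between non-Euclidean unit balls, using samples that depend on the input. These results do not give the number of oblivious measurements needed for prediction on a given domain.

### 1.1 Overview of contributions

We show that one sketch closes both gaps.

- On every bounded $K\subset L_1$, the required number of Cauchy projections is the fat-shattering dimension of $K$, up to absolute constants in dimension and scale. The matching lower bound holds for all random feature maps (Theorem 1). There are no logarithms, and no dependence on the ambient dimension or the diameter of $K$.
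- A subset of $L_1$ with shattering dimension $d$ lies in the sum of an $O(d)$-dimensional subspace, a small $L_1$ ball and a small weighted $L_2$ ball (Theorem 2).
- For every symmetric convex domain, we identify the minimax rates of classification and regression up to logarithms, and show that compressive ensembles attain them (Theorems 3 and 4).
- In Hilbert space, the algorithm of Reeve and Kabán attains these rates unchanged. Elsewhere we use medians of linear predictors, and we show that single halfspaces can be exponentially less compressible (Proposition 5).

## 2 Problem setting

The feature space $\mathcal X$ is a closed subspace of $L_1=L_1[0,1]$. Every separable Hilbert space is isometric to such a subspace, as are $\ell_p$ and $L_p$ for $1\le p\le2$ (Bretagnolle et al., 1966). Let $B^*$ be the unit ball of the dual of $\mathcal X$. By the Hahn–Banach theorem, each $w\in B^*$ has the form $w(x)=\int\omega x$ with $|\omega|\le1$. On $\mathbb R^q$, the symbol $|\cdot|$ denotes the Euclidean norm.

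The learner receives $n\ge3$ independent copies of $(X,Y)\sim P$. We consider the zero-one loss with $Y\in\{-1,1\}$, and the squared loss with targets and predictions in $[-1,1]$. We write $\mathcal E(\phi)$ for the risk of $\phi$ minus the Bayes risk.

### 2.1 Compressive ensembles

Fix a random map $A:\mathcal X\to\mathbb R^k$ and a class $\mathcal F_k$ of predictors on $\mathbb R^k$. Draw $m$ independent copies of $A$, and minimise the empirical risk over $\mathcal F_k$ on each compressed sample. The ensemble $\hat\phi$ is the majority vote of the resulting predictors in classification, and their mean in regression. As in Reeve and Kabán (2021), we disregard optimisation error. The compressibility function is
$$\psi_P(k)=\mathbb E_A\inf_{f\in\mathcal F_k}\mathcal E(f\circ A).$$

We use their general upper bound in the following form. Suppose that $\mathcal F_k$ has empirical $\epsilon$-covering numbers at most $(Cn/\epsilon)^{Ck}$ for $\epsilon\le1$ and $n>k$. Then, for $\delta\le1/e$, with probability at least $1-\delta$,
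$$\mathcal E(\hat\phi)\le C'\left\{\psi_P(k)+\Big(\frac{k\log n+\log(1/\delta)}n\Big)^{\frac1{2-\alpha}}+\frac{\log(1/\delta)}m\right\}.\tag{1}$$
For the squared loss $\alpha=1$. For the zero-one loss, $\alpha$ is the noise exponent in Definition 3 below. The constant $C'$ depends only on $C$ and the noise parameters.

### 2.2 Cauchy projections

Take a Poisson process of points $(t,v)\in[0,1]\times(0,\infty)$ with Lebesgue intensity, and give each point an independent uniform sign $\sigma_{t,v}$. For $f\in L_1$ put
$$M(f)=\sum_{(t,v)}\sigma_{t,v}\frac{f(t)}v.$$
The coefficients are almost surely square summable, since $\mathbb E\sum\min\{1,f(t)^2/v^2\}=2\|f\|_1$. Given the points, the series therefore converges in mean square, to a sum that does not depend on the order of the terms.

We have $\mathbb Ee^{iM(f)}=e^{-\pi\|f\|_1/2}$. The process $M$ is almost surely linear and is continuous in probability, and we fix a jointly measurable version. The *Cauchy projection* of dimension $k$ is $A=(M_1,\dots,M_k)$, whose rows are independent copies of $M$.

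On $\ell_1^D$ this is a matrix with independent Cauchy entries. On $\ell_p^D$, a comparison of characteristic functions shows that it has the law of a matrix with independent symmetric $p$-stable entries, each row being multiplied by an independent positive factor. Such factors do not change the span of the features. On $\ell_2^D$ we are therefore analysing the usual Gaussian projection.

## 3 Shattering and the main theorem

### 3.1 Definitions and examples

**Definition 1 (Shattering dimension).** For $K\subset\mathcal X$ and $\xi>0$, let $\operatorname{fat}(K,\xi)$ be the supremum of those $q\ge0$ for which some $x_1,\dots,x_q\in K$ satisfy
$$\Big\|\sum_ia_ix_i\Big\|\ge\xi\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^q.$$
We call such points *$\xi$-shattered*.

By the Hahn–Banach theorem, this condition holds if and only if for each $\sigma\in\{-1,1\}^q$ some $w_\sigma\in B^*$ has $w_\sigma(x_i)=\xi\sigma_i$ for all $i$. Since $B^*$ is symmetric and convex, $\operatorname{fat}(K,\xi)$ is the usual fat-shattering dimension of $B^*$ on $K$. The following examples, with $a>0$ and $\xi\le1$, are checked in Appendix A.

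**Example 1.** The unit ball of $L_p$ or $\ell_p$, with $1<p\le2$, has $\operatorname{fat}(K,\xi)=\lfloor\xi^{-p/(p-1)}\rfloor$.

**Example 2.** The ellipsoid $\{x\in\ell_2:\sum_jj^{2a}x_j^2\le1\}$ has $\operatorname{fat}(K,\xi)\asymp\xi^{-2/(2a+1)}$.

**Example 3.** The set $\{x\in\ell_1:\sum_jj^a|x_j|\le1\}$ has $\operatorname{fat}(K,\xi)=\lfloor\xi^{-1/a}\rfloor$.

**Definition 2 (Faithful compression).** A random map $A:K\to\mathbb R^k$ is *$\xi$-faithful on $K$* if for every $w\in B^*$ there is a random vector $u\in\mathbb R^k$, on the same probability space, such that
$$\mathbb P\big(|u^\top A(x)-w(x)|>\xi\big)\le\tfrac14\qquad\text{for every }x\in K.$$

The vector $u$ may depend on $w$, $K$ and $A$, but not on $x$. The learner need not construct it, because empirical risk minimisation competes with it automatically.

### 3.2 Main results

**Theorem 1 (Projection dimension).** *There are absolute constants $0<c_1<1<C_1$ such that the following hold for every bounded $K\subset\mathcal X$ and every $\xi>0$.*

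*(i) The Cauchy projection of dimension $k\ge C_1\operatorname{fat}(K,c_1\xi)$ is $\xi$-faithful on $K$.*

*(ii) Every random map $K\to\mathbb R^k$ that is $\xi$-faithful on $K$ has $k\ge c_1\operatorname{fat}(K,2\xi)$. The map may be nonlinear and may depend on $K$ and $\xi$.*

The theorem also applies after a feature embedding. Taking $K=\{\varphi(z,\cdot)\}_z$ covers the classes $\{z\mapsto\int\omega(t)\varphi(z,t)\,dt:|\omega|\le1\}$ of Rahimi and Recht (2008), and the unit balls of separable reproducing kernel Hilbert spaces with bounded kernels. For all of these, the least possible number of random features is given by the shattering dimension. For general hypothesis classes, the number of features needed can be exponentially larger than the sample complexity (Kamath et al., 2020).

Part (i) rests on the following description of $K$. For a weight $H>0$, write $\|g\|_H^2=\int g^2/H$.

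**Theorem 2 (Structure of sets with small shattering dimension).** *Let $K\subset L_1$ be bounded, with $\operatorname{fat}(K,\xi)\le d$ for an integer $d\ge1$. There is a subspace $E$ spanned by at most $8d$ elements of $K$, and a weight $H>0$ with $\int H\le9d$, such that every $f\in K$ can be written as*
$$f=e+r+g,\qquad e\in E,\qquad\|r\|_1\le213\,\xi,\qquad\|g\|_H\le213\,\xi.$$

Conversely, Proposition 10 and Theorem 1(ii) show that such a decomposition forces $\operatorname{fat}(K,C\xi)\le Cd$. Theorem 2 is a counterpart, for arbitrary sets and at a single scale, of Rosenthal's (1973) change of density for reflexive subspaces of $L_1$.

## 4 Near-minimax optimality for classification and regression

A *domain* is a closed, symmetric, convex subset $K$ of the unit ball of $\mathcal X$ that contains a unit vector. Its gauge is $\|x\|_K=\inf\{s>0:x\in sK\}$.

Let $\ell$ be the least odd integer exceeding $8\log n$. Put $k=k_0\ell$, and split $z\in\mathbb R^k$ into blocks $z_1,\dots,z_\ell\in\mathbb R^{k_0}$. We use Cauchy projections with the base class
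$$\mathcal F_k=\big\{z\mapsto\varphi\big(\operatorname{med}_{i\le\ell}u_i^\top z_i-t_\circ\big):u_i\in\mathbb R^{k_0},\ t_\circ\in\mathbb R\big\}.$$
Here $\varphi$ is the sign function in classification, with $\operatorname{sgn}0=1$, and truncation to $[-1,1]$ in regression.

Since $\varphi$ is monotone, each member is a median of $\ell$ functions from classes of pseudo-dimension at most $k_0+1$. The median is 1-Lipschitz for the maximum norm. Multiplying the covering bounds of Anthony and Bartlett (1999, Theorem 12.2) therefore verifies the condition for (1).

Suppose that $k_0\ge C_1\operatorname{fat}(K,\xi)$. Apply Theorem 1(i) independently to each block $A_i$, and use homogeneity and Hoeffding's inequality. For each $w\in B^*$ we obtain random vectors $u_i$ such that, whenever $\|x\|_K<\infty$,
$$\mathbb P\Big(\big|\operatorname{med}_iu_i^\top A_i(x)-w(x)\big|>c_1^{-1}\xi\|x\|_K\Big)\le e^{-\ell/8}\le\frac1n.\tag{2}$$

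### 4.1 Compressive classification on an arbitrary domain

Let $\eta(x)=P(Y=1\mid X=x)$. Fix $\gamma,\rho>0$, $\alpha\in[0,1)$, $C_{\rm G}>1$ and $C_{\rm M},C_{\rm T}\ge1$.

**Definition 3 (Classification measure class).** For $\theta\in[0,1]$, let $\mathcal P_{0,1}(K,\theta)$ consist of those $P$ for which some $w\in B^*$ and $t_\circ\in\mathbb R$ satisfy $\mathcal E(\operatorname{sgn}(w-t_\circ))\le\theta$ and, for all $\xi,s>0$ and $\zeta\in(0,1)$,
$$\int_{|w(x)-t_\circ|\le\xi}|2\eta-1|\,dP_X\le C_{\rm G}\xi^\gamma,\qquad\int_{\|x\|_K>s}|2\eta-1|\,dP_X\le C_{\rm M}s^{-\rho},$$
$$P_X(|2\eta-1|\le\zeta)\le C_{\rm T}\zeta^{\alpha/(1-\alpha)}.$$

These are the margin, moment and noise conditions of Reeve and Kabán, with the Euclidean ball replaced by $K$. Define
$$\epsilon_n=\sup\big\{\epsilon\in(0,1]:\operatorname{fat}(K,\epsilon^{1/\gamma+1/\rho})\ge n\epsilon^{2-\alpha}\big\}.$$
Since $K$ contains a unit vector, $\epsilon_n\ge n^{-1/(2-\alpha)}$.

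**Theorem 3 (Classification).** *There are constants $c,C>0$, depending only on $\gamma,\rho,\alpha,C_{\rm G},C_{\rm M},C_{\rm T}$, such that the following hold for every domain $K$.*

*(i) Take $k_0=\lceil4C_1n\epsilon_n^{2-\alpha}\rceil$. For every $P\in\mathcal P_{0,1}(K,\theta)$ and $\delta\le1/e$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\phi)\le C\left\{\epsilon_n(\log n)^{\frac2{2-\alpha}}+\Big(\frac{\log(1/\delta)}n\Big)^{\frac1{2-\alpha}}+\frac{\log(1/\delta)}m+\theta\right\}.$$

*(ii) Every classifier, even one that knows $K$ and sees the uncompressed data, has expected excess risk at least $c(\epsilon_n+\theta)$ for some $P\in\mathcal P_{0,1}(K,\theta)$.*

If $\operatorname{fat}(K,\xi)\asymp\xi^{-\kappa}$, as in Examples 1–3, then
$$\epsilon_n\asymp n^{-\frac{\gamma\rho}{\kappa(\gamma+\rho)+\gamma\rho(2-\alpha)}}.$$
The Euclidean ball has $\kappa=2$, which recovers the exponent of Reeve and Kabán.

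*Proof of (i).* We may assume that $\epsilon:=2\epsilon_n<1$. Then $\operatorname{fat}(K,\epsilon^{1/\gamma+1/\rho})<n\epsilon^{2-\alpha}\le k_0/C_1$. Consider a point with $\|x\|_K\le\epsilon^{-1/\rho}$ and $|w(x)-t_\circ|>c_1^{-1}\epsilon^{1/\gamma}$. By (2), the median classifier disagrees with $\operatorname{sgn}(w(x)-t_\circ)$ there with probability at most $1/n$. The margin and moment conditions control the remaining points. Fubini's theorem gives
$$\psi_P(k)\le\theta+C_{\rm G}c_1^{-\gamma}\epsilon+C_{\rm M}\epsilon+1/n.$$
Substitute this and $k\le Cn\epsilon_n^{2-\alpha}\log n$ into (1). ∎

### 4.2 Compressive regression on an arbitrary domain

**Definition 4 (Regression measure class).** For $\theta\in[0,1]$, let $\mathcal P_{\rm sq}(K,\theta)$ consist of those $P$ for which $\mathbb E\|X\|_K^2\le1$, and $\mathcal E(\varphi(w-t_\circ))\le\theta$ for some $w\in B^*$ and $t_\circ\in\mathbb R$.

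Put $\xi_n=\sup\{\xi\in(0,1]:\operatorname{fat}(K,\xi)\ge n\xi^2\}$, so that $\xi_n\ge n^{-1/2}$.

**Theorem 4 (Regression).** *There are absolute constants $c,C>0$ such that the following hold for every domain $K$.*

*(i) Take $k_0=\lceil4C_1n\xi_n^2\rceil$. For every $P\in\mathcal P_{\rm sq}(K,\theta)$ and $\delta\le1/e$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\phi)\le C\left\{\xi_n^2\log^2n+\frac{\log(1/\delta)}{\min(n,m)}+\theta\right\}.$$

*(ii) Every estimator has expected excess risk at least $c(\xi_n^2+\theta)$ for some $P\in\mathcal P_{\rm sq}(K,\theta)$.*

If $\operatorname{fat}(K,\xi)\asymp\xi^{-\kappa}$, the rate is $n^{-2/(2+\kappa)}$. Example 2 corresponds to polynomial spectral decay.

*Proof of (i).* We may assume that $\xi:=2\xi_n<1$, so that $\operatorname{fat}(K,\xi)\le k_0/C_1$. The excess risk is the squared $L_2(P_X)$ distance to the regression function. Hence (2) gives $\psi_P(k)\le2\theta+2(c_1^{-2}\xi^2+4/n)$. Now apply (1) with $\alpha=1$. ∎

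In both theorems only $k_0$ depends on the problem, and it need only be known within a factor of two. It can be chosen by hold-out among $O(\log n)$ powers of two. This costs a constant factor and a term of order $\{(\log\log n+\log(1/\delta))/n\}^{1/(2-\alpha)}$ (Massart, 2007, Section 8.5), which the bounds absorb. With $m=n$, one procedure thus attains the rates simultaneously for all domains and exponents.

### 4.3 The role of the median

**Proposition 5.** *(i) Let $\mathcal X$ be a Hilbert space and $A$ a Gaussian projection. Let $K$ be bounded, with $\operatorname{fat}(K,\xi)\le d$ for an integer $d\ge1$, and let $k\ge16d$. For each $w\in B^*$ there is a random $u$ such that $\mathbb P(|u^\top A(x)-w(x)|>\xi)\le Ce^{-ck/d}$ for all $x\in K$, where $c,C$ are absolute constants.*

*(ii) Let $1<p<2$, and let $A:\ell_p\to\mathbb R^k$ be any random linear map. There is a noiseless distribution on the ball of radius $3/2$, with margin at least $1/2$, for which the best halfspace on $A(X)$ has expected error at least $c_pk^{-p/(2-p)}$.*

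By (i), in Hilbert space Theorems 3 and 4 also hold with a single block of dimension $\lceil Ck_0\log n\rceil$. This is the original algorithm of Reeve and Kabán. In the setting of (ii), Theorem 1 and Example 1 show that medians over blocks of constant size achieve error $C_pe^{-c_pk}$. The proposition is proved in Appendix B.

## 5 Proof of the general upper bound

We first prove Theorem 2 by an extremal choice of points from $K$. We then show that Cauchy rows can imitate importance sampling from any density. Finally, we use a sequence of densities to reproduce the predictor exactly on the subspace $E$.

### 5.1 A change of density

The following is Lewis's (1978) construction with a prescribed floor. Integrals containing $1/H$ are taken over $\{H>0\}$.

**Lemma 6.** *Let $F=(f_1,\dots,f_q)^\top$ have linearly independent entries in $L_1$. Let $H_0\ge0$ be integrable, and let $\beta>0$. The function*
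$$B\mapsto\int\big(H_0^2+\beta^{-2}|BF|^2\big)^{1/2}-\beta^{-2}\log|\det B|$$
*attains its minimum over invertible matrices. At a minimiser, $\Phi=BF$ and $H=(H_0^2+\beta^{-2}|\Phi|^2)^{1/2}$ satisfy*
$$\int\frac{\Phi\Phi^\top}H=I,\qquad|\Phi|\le\beta H,\qquad H\ge H_0,\qquad\int H\le\int H_0+\frac q{\beta^2}.$$
*The last inequality is an equality if $H_0=0$.*

*Proof.* Linear independence gives $\int|BF|\ge c_F\|B\|$ for some $c_F>0$. The function therefore tends to infinity as $\|B\|\to\infty$ or $\det B\to0$, so a minimiser exists. Differentiating along $(I+sG)B$ at $s=0$, by dominated convergence, gives $\int\Phi^\top G\Phi/H=\operatorname{tr}G$ for every $G$. This is the first identity. For the last claim, integrate $H=H_0^2/H+\beta^{-2}|\Phi|^2/H$. ∎

### 5.2 Proof of the structure theorem

For a linearly independent sequence $S=(f_1,\dots,f_q)$, with column vector $F$, define
$$Z_S=\Big\{\int\omega F:|\omega|\le1\Big\},\qquad v(S)=2^{-q}\operatorname{vol}(Z_S),$$
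$$V(S)=\min_B\Big\{\int|BF|-\log|\det B|-q\Big\}.$$
Set $v(\emptyset)=1$ and $V(\emptyset)=0$. The symmetric convex body $Z_S$ has support function $a\mapsto\|\sum_ia_if_i\|_1$. Thus it contains a translate of $[-\xi,\xi]^q$ if and only if $S$ is $\xi$-shattered.

By Lemma 6 with $H_0=0$ and $\beta=1$, a minimiser $B$ satisfies
$$\Phi=BF,\quad H=|\Phi|,\quad\int\frac{\Phi\Phi^\top}H=I,\quad\int H=q,\quad V(S)=-\log|\det B|.\tag{3}$$
The lower estimate in the next lemma is due to Ball (1991).

**Lemma 7.** *We have $e^{V(S)}\le v(S)\le3^qe^{V(S)}$.*

*Proof.* Write $\Delta=\det(\Phi(t_1),\dots,\Phi(t_q))$. We use the volume formula for zonoids (Vitale, 1991), then Hadamard's inequality $|\Delta|\le\prod_iH(t_i)$, and then the Cauchy–Binet formula:
$$2^{-q}\operatorname{vol}(BZ_S)=\frac1{q!}\int|\Delta|\ge\frac1{q!}\int\frac{\Delta^2}{\prod_iH(t_i)}=\det\int\frac{\Phi\Phi^\top}H=1.$$
In the other direction, Cauchy–Schwarz and (3) give $\int|a^\top\Phi|\le\sqrt q\,|a|$. So $BZ_S$ lies in the ball of radius $\sqrt q$, whose volume is at most $(2\pi e)^{q/2}\le6^q$. ∎

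Next we need a volumetric Sauer–Shelah lemma, of the kind developed by Pajor (1985) and Rudelson and Vershynin (2006). Write $S_J$ for the subsequence indexed by $J$.

**Lemma 8.** *If no $d+1$ elements of $S$ are $\xi$-shattered, then $v(S)\le\sum_{|J|\le d}\xi^{q-|J|}v(S_J)$.*

*Proof.* For a compact convex set $Z$, let $Z^{(i)}=\{z:z\pm\xi e_i\in Z\}$ be its erosion in direction $i$, and let $\pi_iZ$ be its image under deletion of coordinate $i$. Both are compact and convex. The fibres of $Z$ are intervals, so
$$\operatorname{vol}(Z)\le\operatorname{vol}(Z^{(i)})+2\xi\operatorname{vol}(\pi_iZ).$$

Start from $Z_S$ and apply this for $i=1,\dots,q$ in turn, each time to all the sets obtained so far. The final terms are indexed by the set $J$ of eroded directions. The term for $J$ is $(2\xi)^{q-|J|}$ times the volume of a set $Z'\subset\mathbb R^J$. By induction on the steps, $Z'+[-\xi,\xi]^J\subset Z_{S_J}$. Hence $Z'$ is empty if $|J|>d$, and otherwise has volume at most $\operatorname{vol}(Z_{S_J})$. ∎

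*Proof of Theorem 2.* Rescale $K$ so that $\xi=1/3$. Let $V^*$ be the supremum of $V(S)$ over all finite linearly independent sequences in $K$, including the empty one. If $R\ge1$ bounds the norms in $K$, then $v(S_J)\le R^{|J|}$. Lemmas 7 and 8 give $e^{V(S)}\le(2/3)^q(3R)^d$, so $V^*$ is finite. Choose $S$ with $V(S)\ge V^*-1$. Let $q$ be its length and $E$ its span.

*The dimension of $E$.* By Lemmas 7 and 8,
$$e^{V^*-1}\le\sum_{|J|\le d}3^{-q+|J|}\,3^{|J|}e^{V(S_J)}\le(2/3)^q\,9^d\,e^{V^*}.$$
Thus $q\le(1+d\log9)/\log(3/2)\le8d$.

*The residuals.* Take $B,\Phi,H$ from (3), and fix $f\in K\setminus E$. The objective defining $V(S,f)$ is invariant under left multiplication by orthogonal matrices. It therefore has a minimiser of the form
$$\begin{pmatrix}GB&0\\-ba^\top&b\end{pmatrix},\qquad b>0,\quad a\in\mathbb R^q.$$
Put $f_0=f-a^\top F$ and $\zeta=|G\Phi|/H$, with $\zeta=1$ where $H=0$. Then
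$$V(S,f)-V(S)=\int\big(H^2\zeta^2+b^2f_0^2\big)^{1/2}-\log|\det G|-\int H-\log b-1.$$
The vectors $\Phi/H$ have unit length. By (3) and the concavity of the logarithm,
$$2\log|\det G|=\operatorname{tr}\log(G^\top G)=\int\frac{\Phi^\top\log(G^\top G)\,\Phi}H\le2\int H\log\zeta.$$
Since $V(S,f)-V(S)\le1$, we obtain
$$\int\Big\{\big(H^2\zeta^2+b^2f_0^2\big)^{1/2}-H-H\log\zeta\Big\}\le2+\log b.\tag{4}$$

For all $\zeta>0$ and $y\ge0$,
$$\sqrt{\zeta^2+y^2}-1-\log\zeta\ge\tfrac17\min(y,y^2).\tag{5}$$
Indeed, if $\zeta\le2$, the left side is at least $\sqrt{\zeta^2+y^2}-\zeta\ge y^2/(4+y)$. If $\zeta>2$, then $1+\log\zeta\le6\zeta/7$, and the left side is at least $\frac17\sqrt{\zeta^2+y^2}$.

Let $r=f_0\mathbf 1\{|f_0|>H\}$ and $g=f_0-r$. Where $H>0$, apply (5) with $y=b|f_0|/H$. Where $H=0$, the integrand in (4) is $b|f_0|$. This yields
$$\|r\|_1+\int\frac{g^2}H\le\frac{7(2+\log b)}{\min(b,b^2)}\le\frac{7e^3}2\le71.$$
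Finally, replace $H$ by $H+1$ and undo the rescaling of $K$, keeping the same weight. ∎

### 5.3 Importance sampling with Cauchy rows

The series representation of a stable process can be written with any sampling density (LePage et al., 1981; Marcus and Pisier, 1984). We use this freedom to choose the density after the sketch has been specified. A related use of heavy-tailed weights underlies precision sampling (Andoni et al., 2011).

**Lemma 9.** *Let $H>0$ satisfy $\int H\le L$, and let $\omega:[0,1]\to\mathbb R^q$ satisfy $|\omega|\le\beta$. Given $k$ Cauchy rows, there are random $u_1,\dots,u_k\in\mathbb R^q$ such that $Uf=\sum_ju_jM_j(f)$ satisfies, for every $f\in L_1$,*
$$\text{(a)}\ \ \mathbb E\Big|Uf-\int\omega f\Big|^2\le\frac{2L\beta^2}k\|f\|_H^2,\qquad\text{(b)}\ \ \mathbb E|Uf|^{1/2}\le5\big(\beta\|f\|_1\big)^{1/2}.$$

*Proof.* Let $h=H/\int H$ and consider one row. The map $(t,v)\mapsto(t,\Gamma)$ with $\Gamma=v/h(t)$ produces a Poisson process of intensity $h(t)\,dt\,d\Gamma$. Order its points by $\Gamma$. Then $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate process, the $t_i$ are independent with density $h$, and the sequences $(\Gamma_i)$, $(t_i)$, $(\sigma_i)$ are independent. With $b_i=\Gamma_1/\Gamma_i$,
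$$\sigma_1\Gamma_1M(f)=\frac{f(t_1)}{h(t_1)}+\sum_{i\ge2}\sigma_1\sigma_ib_i\frac{f(t_i)}{h(t_i)}.\tag{6}$$
Given $\Gamma_1$, the points $(1/b_i)_{i\ge2}$ form a Poisson process of rate $\Gamma_1$ on $(1,\infty)$. As $\mathbb E\Gamma_1=1$, for $a\ge0$ we have
$$\mathbb E\sum_{i\ge2}b_i^2=1,\qquad\mathbb E\sum_{i\ge2}\min(1,a^2b_i^2)=\int_1^\infty\min(1,a^2/y^2)\,dy\le2a.\tag{7}$$
Give each row the coefficient $k^{-1}\sigma_1\Gamma_1\omega(t_1)$, computed from its own points.

For (a), assume that $\|f\|_H<\infty$. The variable (6) has second moment $2\int f^2/h\le2L\|f\|_H^2$. Its product with $\omega(t_1)$ has mean $\int\omega f$. Averaging over the independent rows proves (a).

For (b), write $Uf=U'+U''$ according to the two terms of (6). We have $\mathbb E|U'|\le\beta\|f\|_1$. Given the points, $U''$ is a Rademacher sum whose vector coefficients satisfy $|z_{ij}|\le\beta b_{ij}|f(t_{ij})|/(kh(t_{ij}))$. Chebyshev's inequality and (7) give
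$$\mathbb P(|U''|>s)\le\mathbb E\sum_{i,j}\min(1,|z_{ij}|^2/s^2)\le2\beta\|f\|_1/s.$$
Hence $\mathbb P(|Uf|>s)\le6\beta\|f\|_1/s$. Integrating this tail proves (b). ∎

### 5.4 Exact reproduction on a subspace

Lemma 9 handles the components $r$ and $g$. The component in $E$ may be arbitrarily large, so we reproduce the predictor on it exactly. Sampling from one density would cost a logarithm, for the coupon collector's reason. Instead, we remove most of $E$ with one block of rows, adapt the density to what is left, and repeat. Adaptive densities serve a similar purpose in active regression (Chen and Price, 2019). Here the adaptation affects only the coefficients $u$, so the sketch remains oblivious.

**Proposition 10.** *Let $N\ge1$ be an integer. Let $E\subset L_1$ have dimension at most $N$, let $H_0>0$ satisfy $\int H_0\le N$, and let $w(f)=\int\omega f$ with $|\omega|\le1$. If $k\ge2^{14}N$, there are a random $u\in\mathbb R^k$ and an event $\Omega_0$ of probability at least $7/8$ such that, for every $f=e+r+g$ with $e\in E$,*
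$$\mathbb E\big[\mathbf 1_{\Omega_0}|u^\top A(f)-w(f)|^{1/2}\big]\le90\big(\|r\|_1+\|g\|_{H_0}\big)^{1/2}.$$

*Proof.* We take each row to be linear on $E$, and for given $r,g$ on the span of $E$, $r$ and $g$, by defining it on a basis. Each stage below uses fresh rows, and Lemma 9 is applied conditionally on the earlier stages. The finite-dimensional choices involved can be made measurably.

Let $T$ be the least integer with $16^{-T}N<1$. Set
$$n_s=16^{1-s}N,\qquad\beta_s=2^{-s},\qquad k_s=\lceil2^{13-s}N\rceil,\qquad\vartheta_s=2^{-9-s}.$$

*One stage.* Stage $s\le T$ starts with a subspace $E_s\subset E$ of dimension at most $n_s$, where $E_1=E$. If $E_s=\{0\}$, put $H_s=H_{s-1}$ and $\Pi_s=0$. Otherwise apply Lemma 6 to a basis of $E_s$, with floor $H_{s-1}$ and parameter $\beta_s$. This gives $H_s\ge H_{s-1}$ and a basis $\Phi$ of $E_s$ that is orthonormal for $\|\cdot\|_{H_s}$, with $|\Phi|\le\beta_sH_s$. At every stage,
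$$\int H_s\le N+\sum_{j\ge1}4^jn_j\le8N.$$

Identify $E_s$ with a Euclidean space through $\Phi$. The orthogonal projection onto $E_s$ is then $Qg=\int(\Phi/H_s)g$. Lemma 9, applied to $\Phi/H_s$ with $k_s$ rows, gives an $E_s$-valued map $U$ such that
$$\mathbb E\|Ug-Qg\|_{H_s}^2\le\vartheta_s\|g\|_{H_s}^2\qquad\text{for every }g.\tag{8}$$

Split the singular value decomposition of $(I-U)|_{E_s}$ as $D+D'$, where $D$ contains the singular values that are at most $1/2$. Then $\|(I-D)^{-1}\|\le2$. Define
$$\Pi_s=(I-D)^{-1}U.$$
This map has three properties.

First, $I-\Pi_s=(I-D)^{-1}D'$ on $E_s$. The space $E_{s+1}=(I-\Pi_s)E_s$ therefore has dimension
$$\operatorname{rank}D'\le4\|(I-U)|_{E_s}\|_{\rm HS}^2.$$
By (8), its expected dimension is at most $4\vartheta_sn_s$. So $\dim E_{s+1}>n_{s+1}$ with probability at most $64\vartheta_s=2^{-3-s}$. In that case we declare a failure and redefine $E_{s+1}=\{0\}$.

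Second, for any $g$ with $\|g\|_{H_s}<\infty$, writing $g^\perp=g-Qg$,
$$(I-\Pi_s)g=g^\perp+(I-D)^{-1}\big(D'Qg-Ug^\perp\big).$$
The two terms are orthogonal, and $\|D'Qg\|_{H_s}\le\|(I-U)Qg\|_{H_s}$. Applying (8) to $Qg$ and to $g^\perp$ gives
$$\mathbb E\|(I-\Pi_s)g\|_{H_s}^2\le(1+8\vartheta_s)\|g\|_{H_s}^2.\tag{9}$$

Third, by Lemma 9(b),
$$\mathbb E\|\Pi_sr\|_{H_s}^{1/2}\le8\cdot2^{-s/2}\|r\|_1^{1/2}.\tag{10}$$

*The predictor.* Let $\Omega_0$ be the event that no stage fails, so that $\mathbb P(\Omega_0)\ge7/8$. Put $R_0=I$ and $R_s=(I-\Pi_s)R_{s-1}$. On $\Omega_0$ we have $R_TE=E_{T+1}=\{0\}$, because $n_{T+1}<1$.

Apply Lemma 9 once more, to $\omega$ and $H_T$ with $N$ fresh rows, and call the result $U_*$. Define
$$W=w\circ(I-R_T)+U_*\circ R_T=U_*+(w-U_*)\circ(I-R_T).$$
The identity $I-R_s=\Pi_s+(I-\Pi_s)(I-R_{s-1})$ shows inductively that $I-R_s$ is a combination of the rows with random coefficients in $E$. Hence $W=u^\top A$ for a random vector $u$ that does not depend on $f$. The number of rows used is at most $2^{13}N+T+N\le2^{14}N$.

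*The error.* We have $R_s(r+g)=r+g_s$, where $g_0=g$ and $g_s=(I-\Pi_s)g_{s-1}-\Pi_sr$. By (9), (10), Jensen's inequality and $H_s\ge H_{s-1}$,
$$\mathbb E\|g_s\|_{H_s}^{1/2}\le(1+8\vartheta_s)^{1/4}\,\mathbb E\|g_{s-1}\|_{H_{s-1}}^{1/2}+8\cdot2^{-s/2}\|r\|_1^{1/2}.$$
Therefore $\mathbb E\|g_T\|_{H_T}^{1/2}\le2\|g\|_{H_0}^{1/2}+40\|r\|_1^{1/2}$. On $\Omega_0$ we have $W(f)-w(f)=(U_*-w)(r+g_T)$. Lemma 9 gives
$$\mathbb E|(U_*-w)(r+g_T)|^{1/2}\le6\|r\|_1^{1/2}+2\,\mathbb E\|g_T\|_{H_T}^{1/2},$$
and the result follows. ∎

### 5.5 Completing the proof of Theorem 1(i)

Let $d=\operatorname{fat}(K,c_1\xi)$. If $d=0$, every point of $K$ has norm less than $\xi$, and $u=0$ suffices. Otherwise apply Theorem 2 at scale $c_1\xi$, and then Proposition 10 with $N=9d$. Take $C_1=9\cdot2^{14}$. By Markov's inequality, for each $x\in K$,
$$\mathbb P\big(|u^\top A(x)-w(x)|>\xi\big)\le\tfrac18+90\,(426\,c_1)^{1/2}.$$
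This is at most $1/4$ when $c_1$ is a small enough absolute constant. ∎

## 6 Proofs of lower bounds

### 6.1 Proof of the dimension lower bound (Theorem 1(ii))

Let $x_1,\dots,x_q\in K$ be $2\xi$-shattered, and let $\sigma$ be a uniform sign vector independent of $A$. Faithfulness, applied to each $w_\sigma$, gives
$$\mathbb E\sup_{u\in\mathbb R^k}\sum_i\sigma_i\operatorname{sgn}\big(u^\top A(x_i)\big)\ge q/2.$$
Given $A$, these sign patterns form a class of VC dimension at most $k$. The left side is therefore at most $C\sqrt{kq}$ (Vershynin, 2018, Section 8.3). Thus $k\ge q/(4C^2)$. ∎

### 6.2 Proof of the regression lower bound (Theorem 4(ii))

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose that sample laws are indexed by $\sigma\in\{-1,1\}^q$, and that neighbouring laws have total variation distance at most $1/2$. Then any estimator of $\sigma$ makes at least $q/4$ errors in expectation, for some $\sigma$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices. The divergence between random signs with means $h$ and $-h$ is at most $4h^2$ for $h\le1/2$.

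Choose $\xi\in(\xi_n/2,\xi_n]$ with $\operatorname{fat}(K,\xi)\ge q:=\lceil n\xi^2\rceil$. Let $X$ be uniform on $\xi$-shattered points $x_1,\dots,x_q\in K$. Given $X=x_i$, let $Y$ be a sign with mean $\xi\sigma_i/4$. The regression function is $w_\sigma/4$, so the distribution belongs to $\mathcal P_{\rm sq}(K,0)$. Neighbouring sample laws have divergence at most $n\xi^2/(4q)\le1/4$. Each wrong sign costs at least $\xi^2/(16q)$, giving the lower bound $\xi^2/64$.

For the term $\theta$, take a unit vector $x_*\in K$. Spread mass $\theta/4$ uniformly over $2n$ points of the segment $(0,x_*]$, with deterministic labels $\sigma_i$. Put the remaining mass at the origin with label $1$. The constant predictor $1$, given by $w=0$ and $t_\circ=-1$, has excess risk at most $\theta$. Neighbouring sample laws have total variation distance at most $1/8$. Assouad's lemma gives the lower bound $\theta/16$. Taking the larger of the two bounds completes the proof. ∎

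### 6.3 Proof of the classification lower bound (Theorem 3(ii))

The last construction also lies in $\mathcal P_{0,1}(K,\theta)$, and again gives $\theta/16$. It remains to prove a bound of order $\epsilon_n$.

Choose $\epsilon\in(\epsilon_n/2,\epsilon_n]$ with $\operatorname{fat}(K,\epsilon^{1/\gamma+1/\rho})\ge d:=\lceil n\epsilon^{2-\alpha}\rceil$. Put $s=\epsilon^{-1/\rho}$ and $\xi=\epsilon^{1/\gamma}$. Then $sK$ contains $\xi$-shattered points $x_1,\dots,x_d$. Take $w_*\in B^*$ with $w_*(x_*)=1$. For $1\le i\le d/2$, choose
$$z_i=a_ix_{2i-1}+b_ix_{2i}\qquad\text{with}\qquad|a_i|+|b_i|=1,\quad w_*(z_i)=0.$$
These points lie in $sK$ and are again $\xi$-shattered. Adding $z_0=0$ gives $q\ge d/2$ points.

Fix $\beta\in(0,1/4)$ with $C_{\rm G}(1-3\beta)^\gamma\ge1$. For $\sigma=(\sigma_0,\dots,\sigma_{q-1})$, take $w_\sigma\in B^*$ with $w_\sigma(z_i)=\xi\sigma_i$ for $i\ge1$, and set
$$w=(1-\beta)w_*+\beta w_\sigma,\qquad t_\circ=-\beta\xi\sigma_0/2.$$
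Then $w\in B^*$. Also $\sigma_i(w(z_i)-t_\circ)\ge\beta\xi/2$ for all $i\ge0$, and $w(x_*)-t_\circ\ge1-3\beta$.

Let $\tau=c_0\epsilon$, where $c_0=\min\{1/16,(\beta/2)^\gamma,2^{-1/(1-\alpha)}\}$. Give each $z_i$ mass $\tau^\alpha/q$, with $2\eta(z_i)-1=\sigma_i\tau^{1-\alpha}$. Put the remaining mass at $x_*$ with label $1$. The classifier $\operatorname{sgn}(w-t_\circ)$ is Bayes optimal, and the integral of $|2\eta-1|$ over the points $z_i$ equals $\tau$. We check the three conditions.

- The margin integral vanishes at levels below $\beta\xi/2$. At levels below $1-3\beta$ it is at most $\tau\le(\beta\xi/2)^\gamma$. At all levels it is at most $1\le C_{\rm G}(1-3\beta)^\gamma$.
- The moment integral is at most $1$ at levels below $1$. It is at most $\tau\le s^{-\rho}$ at levels in $[1,s)$, and vanishes from $s$ onwards.
- For $\zeta<1$, we have $P_X(|2\eta-1|\le\zeta)=\tau^\alpha\mathbf 1\{\zeta\ge\tau^{1-\alpha}\}\le\zeta^{\alpha/(1-\alpha)}$.

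So all these distributions lie in $\mathcal P_{0,1}(K,0)$. Neighbouring sample laws have divergence at most $4n\tau^{2-\alpha}/q\le8c_0\le1/2$. Each misclassified $z_i$ costs $\tau/q$. Assouad's lemma gives the lower bound $\tau/4\ge c_0\epsilon_n/8$. ∎

## 7 Conclusions

On subsets of $L_1$, and in particular of Hilbert space, the quantity that governs how many examples are needed for learning also governs how many oblivious measurements are needed per example. Near-optimality of compressive ensembles therefore requires no special geometry of the domain, and it persists where the Johnson–Lindenstrauss lemma fails.

Theorem 1 is sharp up to constants, whereas our risk bounds leave a gap of up to $\log^2n$. Their optimality is minimax over the class attached to a domain, and is not claimed for each individual marginal distribution. We have not addressed the cost of empirical risk minimisation. It would also be useful to know whether sparse or fast transforms share the universality of the Cauchy projection.

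## Appendix A: Verifying the examples

*Example 1.* Any $q$ disjointly supported unit vectors are $q^{1/p-1}$-shattered. Conversely, for $x_i$ in the unit ball and uniform signs, $\mathbb E\|\sum_i\sigma_ix_i\|_p^p\le\int(\sum_ix_i^2)^{p/2}\le q$. So $\xi$-shattering forces $\xi q\le q^{1/p}$.

*Example 2.* The points $j^{-a}e_j$, $j\le q$, are $q^{-a-1/2}$-shattered. Conversely, any $q$ points of $K$ span a parallelepiped of volume at most $(q!)^{-a}$. The set $\{(w(x_i))_i:w\in B^*\}$ thus has volume at most $(2\pi e/q)^{q/2}(q!)^{-a}$. If it contains $[-\xi,\xi]^q$, then $\xi\le C_aq^{-a-1/2}$.

*Example 3.* The points $j^{-a}e_j$, $j\le q$, are $q^{-a}$-shattered. Conversely, any $q$ points of $K$ have a combination, with absolute coefficients summing to one, that vanishes on the first $q-1$ coordinates. This combination lies in $K$, so its norm is at most $q^{-a}$.

## Appendix B: Proof of Proposition 5

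(i) Apply Theorem 2 and use $\|g\|_1\le(\int H)^{1/2}\|g\|_H$. We obtain a subspace $E\subset\mathcal X$ of dimension $q\le8d$ such that the component $x_\perp$ orthogonal to $E$ has norm at most $C\xi\sqrt d$ for all $x\in K$.

Let $G$ be the standard Gaussian $k\times q$ matrix of $A|_E$, and let $Q$ project onto the orthogonal complement of its range. Write $w=w_E+w_\perp$ and take $u=(G^+)^\top w_E+QA(w_\perp)/(k-q)$. Then
$$u^\top A(x)-w(x)=w_E^\top G^+A(x_\perp)+\Big\{\frac{\langle QA(w_\perp),QA(x_\perp)\rangle}{k-q}-\langle w_\perp,x_\perp\rangle\Big\}.$$

The restriction of $A$ to $E^\perp$ is independent of $G$. Since $k\ge2q$, we have $\|G^+\|\le C/\sqrt k$ outside an event of probability $e^{-ck}$. Given such a $G$, the first term is Gaussian with variance at most $C\xi^2d/k$. The second is a centred average of $k-q$ independent products of Gaussians, each with subexponential norm at most $C\xi\sqrt d$. The Gaussian tail bound and Bernstein's inequality prove the claim.

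(ii) Let $s=\lceil(8k)^{p/(2-p)}\rceil$ and work in $\ell_p^s$. For $\sigma\in\{-1,1\}^s$, let $X=Ys^{-1/p}\sigma+Z$. Here $Y$ is a uniform sign, and $Z$ is independent and uniform on $\{\pm e_i/2\}_{i\le s}$. The functional $s^{1/p-1}\sigma$ has norm one and margin at least $1/2$.

A classifier with error below $1/(4s)$ makes no mistakes. If a halfspace on $A(X)$ achieves this, some $W$ in the row space of $A$ satisfies $s^{-1/p}\langle W,\sigma\rangle>\|W\|_\infty/2\ge|W|/(2\sqrt s)$. The projection of $\sigma$ onto the row space then has squared length greater than $s^{2/p-1}/4\ge2k$. For uniform $\sigma$ this squared length has mean at most $k$, so the event has probability at most $1/2$. For some $\sigma$, the expected error is therefore at least $1/(8s)$. ∎

## References

Andoni, A., Błasiok, J. and Filtser, A. (2023). Communication complexity of inner product in symmetric normed spaces. *ITCS*. arXiv:2211.13473.

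Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Arriaga, R. and Vempala, S. (2006). An algorithmic theory of learning: robust concepts and random projection. *Machine Learning* 63.

Ashlagi, Y., Livni, R., Moran, S. and Waknine, T. (2026). Margin in abstract spaces. arXiv:2603.07221.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

Balcan, M.-F., Blum, A. and Vempala, S. (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning* 65.

Ball, K. (1991). Shadows of convex bodies. *Trans. Amer. Math. Soc.* 327.

Bretagnolle, J., Dacunha-Castelle, D. and Krivine, J.-L. (1966). Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2.

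Brinkman, B. and Charikar, M. (2005). On the impossibility of dimension reduction in $\ell_1$. *J. ACM* 52.

Calderbank, R., Jafarpour, S. and Schapire, R. (2009). Compressed learning: universal sparse dimensionality reduction and learning in the measurement domain. Technical report.

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53.

Kabán, A. and Durrant, R. (2017). Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* 9.

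Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Marcus, M. and Pisier, G. (1984). Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Math.* 152.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Mendelson, S. and Schechtman, G. (2004). The shattering dimension of sets of linear functionals. *Ann. Probab.* 32.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Rahimi, A. and Recht, B. (2008). Weighted sums of random kitchen sinks. *NeurIPS*.

Reeve, H. and Kabán, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

Rosenthal, H. (1973). On subspaces of $L^p$. *Ann. of Math.* 97.

Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.

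Sabato, S., Srebro, N. and Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. *JMLR* 14.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electron. J. Stat.* 12.

Sohler, C. and Woodruff, D. (2011). Subspace embeddings for the $L_1$-norm with applications. *STOC*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vitale, R. (1991). Expected absolute random determinants and zonoids. *Ann. Appl. Probab.* 1.

Wang, C. and Wang, Y. (2026). Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.
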